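# Bartlett correction of cross-fitted empirical likelihood

Claude

*Autonomous unpublished manuscript*

We study empirical likelihood when an unknown function in the estimating equation is replaced by a cross-fitted estimator. The equation is assumed to be unbiased for all nearby values of that function. The estimator is a smooth function of local averages, with effective dimension $d\le n^{1-\epsilon}$. Under moment and smoothness conditions, the coverage error is $O(d/n)$, and this order is attained. An explicit, data-based Bartlett correction, combined with a matrix adjustment for a vector parameter, reduces the error to $O(d/n^2)$. A further modification of the dual criterion restores the Bartlett identities and gives, with its theoretical Bartlett factor, error $O(n^{-2})$ for all such $d$. For a scalar orthogonal equation with a finite-dimensional nuisance parameter plugged in without splitting, we give a necessary and sufficient condition for Bartlett correctability.

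*Keywords:* Bartlett correction; cross-fitting; cumulants; dual likelihood; empirical likelihood; Neyman orthogonality; semiparametric models

## 1. Introduction

Bartlett correctability is one of the main arguments in favour of empirical likelihood (Owen 1988, 2001). For smooth functions of means, a change of scale lowers the coverage error from $O(n^{-1})$ to $O(n^{-2})$ (DiCiccio *et al.* 1991). Mykland (1995) and Bertail (2006) explain this by duality: the criterion $\prod_i(1+\lambda'\psi(X_i))$ has expectation one, and so behaves as a parametric likelihood in $\lambda$. With a finite-dimensional nuisance parameter, Lazar and Mykland (1999) obtained a negative result, and Chen and Cui (2006) a positive one for profiling. Other extensions concern smoothed equations (Chen and Hall 1993) and general functionals (He and Lam 2021).

For an infinite-dimensional nuisance parameter, Bertail (2006, Section 3) plugs in an estimator. He also introduces a split version, in which each half of the sample uses the estimator computed from the other half. This device is now called cross-fitting (Chernozhukov *et al.* 2018). He notes that the plug-in criterion is no longer a likelihood. His Remark 3.2 suggests that the unsplit statistic may still be correctable when the equation is unbiased whatever the nuisance value. We ask how far the *split* criterion is from being a likelihood, and whether it is near enough for a Bartlett correction at nonparametric rates.

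To our knowledge, later work on empirical likelihood with a nonparametric plug-in is of first order; see Hjort *et al.* (2009), Bravo *et al.* (2020), Matsushita and Otsu (2021) and Wang *et al.* (2025). The closest higher-order results are the Edgeworth expansions for density-weighted average derivatives of Nishiyama and Robinson (2000) and Cattaneo *et al.* (2024). These concern a different model and have remainders no smaller than $o(n^{-1/2})$.

Section 2 answers the question for unbiased equations and smooth functions of local averages, under the regularity conditions stated there. Let $d\le n^{1-\epsilon}$ be the effective dimension of the smoother. The Bartlett identities fail by a relative amount $O(d/n)$, and a feasible correction takes the coverage error from $O(d/n)$ to $O(d/n^2)$. The corrected error is thus $o(n^{-1})$ even for nuisance estimators converging at a very slow polynomial rate. We then identify the terms responsible for the failure. Removing them gives the parametric order $n^{-2}$, with a theoretical Bartlett factor.

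Section 3 examines the role of unbiasedness, for a scalar equation and a finite-dimensional nuisance parameter. Neyman orthogonality yields Wilks's theorem, but correctability for every smooth estimator requires orthogonality of order three. Section 4 contains examples, and Section 5 the proofs.

## 2. Cross-fitted empirical likelihood

### 2.1. The statistic and the hypotheses

Let $X_1,\dots,X_n$ be i.i.d. copies of $X=(U,Y)$, where $Y$ is real, and let $Z$ be a function of $U$. We write $x=(u,y)$, and $z$ for the corresponding value of $Z$. The estimating function is $\psi(x,\eta)\in\mathbb R^q$, with $\eta\in\mathbb R^p$. Everything is evaluated at the true value of the parameter $\theta$, which we omit. Confidence regions are obtained by inverting the tests below.

Split the indices either into $n$ singletons (leave-one-out) or into a fixed number, at least two, of folds of size at least $cn$. Let $N_i$ be the complement of the fold containing $i$. For a kernel $K$ with values in $\mathbb R^p$, put

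$$\hat\eta_i=\frac1{|N_i|}\sum_{j\in N_i}K(Z_i,X_j),\qquad \bar\eta(z)=EK(z,X),\qquad \hat\psi_i=\psi(X_i,\hat\eta_i).$$

Since $\psi$ may be nonlinear in $\eta$, this covers Nadaraya–Watson, local polynomial and partitioning estimators. In dual form, the empirical log-likelihood ratio is

$$\Lambda=2\sup_\lambda\log\Pi(\lambda),\qquad \Pi(\lambda)=\prod_{i=1}^n(1+\lambda'\hat\psi_i),$$

where $\lambda$ ranges over the values making all factors positive. Two folds give the split statistic of Bertail (2006, equation (16)).

The law of $X$, $\psi$, $K$ and $d$ may depend on $n$. The constants $c,C,\epsilon>0$ and the dimensions $p,q$ may not.

**H₁** We have $1\le d\le n^{1-\epsilon}$. There are a symmetric function $\bar K$ and an envelope $H\ge1$ such that

$$1\le\bar K\le d,\qquad \sup_zE\bar K(z,Z)\le C,\qquad E(H(X)^m\mid Z)\le(Cm)^{Cm}\quad(m\ge1).$$

For all $k,l\ge0$, all $z'$ and all $|\eta-\bar\eta(z)|\le c$,

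$$|\partial_y^kK(z',x)|\le C_k\bar K(z',z)H(x),\qquad |\partial_y^k\partial_\eta^l\psi(x,\eta)|\le C_{kl}H(x).$$

For a bandwidth $h$ and a covariate in $\mathbb R^s$, $d$ is of order $h^{-s}$. The next hypothesis is a local form of condition (17) of Bertail (2006).

**H₂** $E\psi(X,g(Z))=0$ for every measurable $g$ with $\sup|g-\bar\eta|\le c$.

The last hypothesis replaces Cramér's condition.

**H₃** $\Sigma=\operatorname{var}\psi(X,\bar\eta(Z))\ge c\,\mathrm{Id}$. There are a set $\mathcal U$ and a fixed compact interval $\mathcal J$ with the following properties. On a fixed neighbourhood of $\mathcal J$, the law of $Y$ given $U=u$ has a positive density, and each $y$-derivative of its logarithm is bounded uniformly in $u\in\mathcal U$ and $n$. Moreover, with $\partial_y\psi$ evaluated at $(X,\bar\eta(Z))$,

$$E\big(\partial_y\psi\,\partial_y\psi'\,1\{U\in\mathcal U,\ Y\in\mathcal J\}\big)\ge c\,\mathrm{Id}.$$

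We do not assume that $\bar\eta$ is close to any true nuisance function. Statistics may be defined arbitrarily when the formulas below make no sense, an event which has negligible probability.

### 2.2. Bartlett correctability

Put $S_k=n^{-1}\sum_i\hat\psi_i^{\otimes k}$ and $W=(S_1,\dots,S_{20})$. The order 20 serves only to make remainders negligible. For a list $w=(w_1,\dots,w_{20})$ of symmetric tensors, define

$$\xi(\lambda)\cdot w=\sum_{k=1}^{20}\frac{(-1)^{k-1}}k\,w_k[\lambda,\dots,\lambda].$$

When $w_1$ is small and $w_2$ is positive definite, let $\ell(w)$ be twice the local maximum of this polynomial near $\lambda=0$. For $q=1$,

$$\ell(w)=\frac{w_1^2}{w_2}+\frac{2w_1^3w_3}{3w_2^3}+w_1^4\Big(\frac{w_3^2}{w_2^5}-\frac{w_4}{2w_2^4}\Big)+O(w_1^5).$$

The correction has two parts. Let $\hat\eta_i^{(I)}$ be $\hat\eta_i$ with the terms $j\in I$ deleted and the divisor unchanged, and let $\hat\psi_i^{(I)}=\psi(X_i,\hat\eta_i^{(I)})$. The first part is

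$$\hat C=\frac1n\sum_{i\ne j}\Delta_{ij}\Delta_{ji}',\qquad \Delta_{ij}=\hat\psi_i-\hat\psi_i^{(\{j\})}.$$

The second part uses empirical influence values (see Davison and Hinkley 1997). Give observation $j$ a weight $\pi_j$, both in the smoothers and in the averages $S_k$, with divisors unchanged. For a coordinate $W^r$ of $W$, compute at $\pi=(1,\dots,1)$

$$W_i^r=n\,\partial W^r/\partial\pi_i,\qquad W_{ij}^r=n^2\,\partial^2W^r/\partial\pi_i\partial\pi_j.$$

Centre the $W_i^r$ within each fold, or over the whole sample for leave-one-out. Put

$$\hat k^{rs}=\frac1n\sum_iW_i^rW_i^s,$$

$$\hat k^{rst}=\frac1n\sum_iW_i^rW_i^sW_i^t+\frac1{n^2}\sum_{i,j}\big(W_{ij}^rW_i^sW_j^t+W_{ij}^sW_i^rW_j^t+W_{ij}^tW_i^rW_j^s\big).$$

With summation over repeated indices, define

$$\hat a=\tfrac16\ell_{rst}\hat k^{rst}+\tfrac18\ell_{rstu}\hat k^{rs}\hat k^{tu},\qquad \hat b=\frac1q\Big\{\operatorname{tr}(S_2^{-1}\hat C)+\frac{\hat a}n\Big\},\tag{1}$$

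where the derivatives of $\ell$ are taken at $(0,S_2,S_3,\dots)$. Only $S_1,\dots,S_4$ enter these formulas. Finally, let

$$\Lambda^C=2\sup_{|\lambda|\le n^{-1/3}}\Big\{\log\Pi(\lambda)-\frac n2\lambda'\hat C\lambda\Big\},$$

and denote the $\chi^2(q)$ distribution function and density by $F_q$ and $f_q$.

**Theorem 2.1.** *Under H₁–H₃, the following hold uniformly in $x\ge0$.*

(i) *There are non-random $b_n=O(d/n)$, with $\hat b-b_n=O_P(dn^{-3/2})$, such that*

$$P(\Lambda\le x)=F_q(x)-b_n\,xf_q(x)+O(d^2/n^2).$$

(ii) *If $q=1$, then*

$$P\big(\Lambda\le(1+\hat b)x\big)=F_1(x)+O(d/n^2).$$

*For general $q$, the same statement holds with $F_q$ and error $O(d^2/n^2)$.*

(iii) *For every $q$,*

$$P\big(\Lambda^C\le(1+\hat a/(qn))\,x\big)=F_q(x)+O(d/n^2).$$

*Remark 2.1.* The matrix $\hat C$ measures the dependence created by using each observation both for fitting and for evaluation. Terms of this kind occur in variance estimation with many instruments (Chao *et al.* 2012), and first-order corrections for correlation between folds are studied by Fava (2026). What the theorem adds is that the third and fourth cumulants of the signed root are only $O(dn^{-3/2})$ and $O(dn^{-2})$. The variance is therefore the only quantity that needs correcting.

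*Remark 2.2.* Without a nuisance parameter, and for $q=1$, $\hat a$ estimates the classical constant $\mu_4/2-\mu_3^2/3$, where the $\mu_k$ are standardized moments. The classical theory also applies if the smoother is fitted on observations that are then discarded. In Theorem 2.1 no observation is discarded.

### 2.3. Restoring the likelihood property

The expectation of $\Pi(\lambda)$ differs from one because of cycles: the score of $i$ uses $j$, whose score in turn uses $i$, and similarly for longer chains. The following sum removes them:

$$\mathcal M(\lambda)=1+\sum_{I\ne\emptyset}\ \sum_{(I_1,\dots,I_r)}(-1)^{|I|-r}\prod_{s=1}^r\prod_{i\in I_s}\lambda'\hat\psi_i^{(I_s\cup\dots\cup I_r)}.\tag{2}$$

The inner sum is over ordered partitions of $I\subset\{1,\dots,n\}$ into non-empty blocks. An observation in the last block is deleted from all the smoothers in its term. Hence $E\mathcal M(\lambda)=1$ exactly, whenever the expectations exist and unbiasedness holds for all the fitted functions.

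Let $G(\lambda)$ be the Taylor polynomial of degree four of $\log\mathcal M-\log\Pi$ at zero. It involves only the sets with $|I|\le4$. Since

$$\hat\psi_i^{(\{j\})}\hat\psi_j'+\hat\psi_i\hat\psi_j^{(\{i\})\prime}-\hat\psi_i^{(\{j\})}\hat\psi_j^{(\{i\})\prime}=\hat\psi_i\hat\psi_j'-\Delta_{ij}\Delta_{ji}',$$

its first term is $-\frac n2\lambda'\hat C\lambda$. Define

$$\Lambda^\sharp=2\sup_{|\lambda|\le n^{-1/3}}\{\log\Pi(\lambda)+G(\lambda)\}.$$

**Theorem 2.2.** *Under H₁–H₃, there are bounded non-random $a_n$ such that*

$$\sup_{x\ge0}\big|P\big(\Lambda^\sharp\le(1+a_n/(qn))\,x\big)-F_q(x)\big|=O(n^{-2}).$$

*The error bound does not depend on $d$.*

*Remark 2.3.* The constant $a_n$ depends on the law of the data. We do not prove that the order $n^{-2}$ survives its estimation when $d\to\infty$.

*Remark 2.4.* If $\psi$ is affine in $\eta$, the proof of Lemma 5.3 expresses (2) as a sum over rooted forests. The matrix-tree theorem (Chaiken 1982) then gives

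$$\mathcal M(\lambda)=\det\big\{\operatorname{diag}(1+\lambda'\hat\psi_i)-(\lambda'\Delta_{ij})_{i,j}\big\}.$$

The cross-fitted criterion is the product of the diagonal entries of a matrix whose determinant has mean one.

## 3. Plug-in empirical likelihood without splitting

We now weaken H₂ in the finite-dimensional case. Let $q=1$, and let $\psi$ and the law of $X$ be fixed. Use the same estimator $\hat\eta=n^{-1}\sum_jk(X_j)$ in every $\hat\psi_i$, and put $\eta_0=Ek(X)$. Smooth functions of means are included, since the function can be absorbed into $\psi$. Define

$$B(\eta)=E\psi(X,\eta),\qquad v(\eta)=\operatorname{cov}(k(X),\psi(X,\eta)),\qquad \Gamma=\operatorname{var}k(X).$$

Write $v$, $\dot v$, $B''$ and $B'''$ for the values and derivatives at $\eta_0$. We call $\Lambda$ *Bartlett correctable* if, for some constant $a$,

$$\sup_{x\ge0}|P(\Lambda\le(1+a/n)x)-F_1(x)|=o(n^{-1}).$$

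**Theorem 3.1.** *Assume H₁ and H₃, with $Z$ constant, $K=k$ and $d=1$. Suppose that $B(\eta_0)=0$ and $B'(\eta_0)=0$. Then $\Lambda$ is Bartlett correctable if and only if both*

$$D_3=\tfrac12B''[v,v]\qquad\text{and}\qquad D_4=\tfrac16B'''[v,v,v]+B''[v,\dot vv]+\tfrac12(B''v)'\Gamma(B''v)$$

*vanish. The corrected error is then $O(n^{-2})$. In particular:*

(i) *$\Lambda$ is Bartlett correctable if $v=0$.*

(ii) *$\Lambda$ is Bartlett correctable for every $k$ satisfying the hypotheses with mean $\eta_0$ if and only if $B''=0$ and $B'''=0$.*

*Remark 3.1.* The condition in (ii) is third-order orthogonality in the sense of Mackey *et al.* (2018). It holds when $B\equiv0$, which confirms the suggestion of Bertail (2006, Remark 3.2) in this setting. The theorem also shows that H₂ cannot be replaced by ordinary Neyman orthogonality in the unsplit problem, even at the parametric rate.

## 4. Examples

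**Example 1** *Estimated instruments and covariate adjustment.* If $E(\varepsilon(X,\theta)\mid Z)=0$, then H₂ holds for $\psi=g(Z,\eta)\varepsilon(X,\theta)$, whatever the instrument $g$. In a trial with treatment $A$ assigned by a fair coin, it holds for the average-effect equation

$$\psi=2(2A-1)\{Y-m(\eta)\}-\theta.$$

Let $Z\in\mathbb R^s$ have a bounded density, and use a bounded, compactly supported kernel with bandwidth $h=n^{-\alpha}$, where $0<\alpha<1/s$. Then $d\asymp n^{\alpha s}$. For ratio estimators, H₁ requires the expected denominators to stay away from zero. With the bandwidth $n^{-1/(s+2)}$ suited to a Lipschitz regression function, and under H₁ and H₃, the correction improves the error bound from $n^{-2/(s+2)}$ to $n^{-1-2/(s+2)}$.

**Example 2** *The order $d/n$ is attained.* Let $Z$ be uniform on $\{1,\dots,d\}$. Let $(\varepsilon,\nu)$ be independent of $Z$ and standard bivariate normal with correlation $\gamma$, where $0<|\gamma|<1$. Put $A=1+\nu$ and $Y=\theta A+\varepsilon$, and take

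$$\psi=\eta(Y-\theta A),\qquad K(Z_i,X_j)=d\,1\{Z_i=Z_j\}A_j.$$

The hypotheses hold with $U=(Z,A)$ and $\Sigma=1$. For $j\in N_i$ and $i\in N_j$,

$$E\Delta_{ij}\Delta_{ji}=\frac{d\gamma^2}{|N_i||N_j|}.$$

Thus, when $d\to\infty$, Theorem 2.1(i) holds with $b_n\sim\gamma^2d/n$ for leave-one-out and $b_n\sim2\gamma^2d/n$ for two equal folds. The uncorrected region undercovers by an amount of exact order $d/n$. No factor of the classical size $1+O(n^{-1})$ can remove this error.

**Example 3** *A constrained mean, and a variance.* Assume that $X$ is real, with sub-Weibull tails and a smooth positive density on some interval.

In Example 1 of Bertail (2006), a mean is estimated under a known coefficient of variation. The equation is $\psi=T^{(1)}-\alpha\gamma^{(1)}$, where both functions are centred and $\alpha$ is estimated by a ratio of sample means. Here $B\equiv0$, so the plug-in statistic is Bartlett correctable.

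For a variance, take $\psi=(x-\eta)^2-\theta$ and plug in the sample mean. The equation is Neyman orthogonal, with $B(\eta)=(\eta-\eta_0)^2$ and $v=E(X-\eta_0)^3$. The plug-in statistic is therefore Bartlett correctable if and only if the third central moment vanishes.

## 5. Technical details

We write *w.o.p.* for an event whose complement has probability $O(n^{-A})$ for every $A$. The arguments rely on the cumulant method (James and Mayne 1962; Saulis and Statulevičius 1991).

### 5.1. Tree statistics

We first reduce to the case where $\psi$ is polynomial in $\eta$. By H₁, $E|K(z,X)|^m\le C_md^{m-1}$. Rosenthal's inequality, applied given $Z_i$, yields $\|\hat\eta_i-\bar\eta(Z_i)\|_m=O(n^{-\epsilon/2})$ for every $m$. Also, for every $\alpha>0$, $\max_iH(X_i)\le n^\alpha$ w.o.p. Consequently, w.o.p.,

$$\max_{i,\ |I|\le4}|\hat\eta_i^{(I)}-\bar\eta(Z_i)|\le n^{-\epsilon/3}.$$

The quantities $W$, $\hat C$, $\hat k$ and the coefficients of $G$ are polynomials, with at most $n^C$ terms, in values of $K$ and of $\psi$ and its first two derivatives at these points. Replace $\psi(x,\cdot)$ by its Taylor polynomial at $\bar\eta(z)$, of sufficiently large fixed degree. This changes all these quantities by $O(n^{-10})$ w.o.p. From now on they are computed from this polynomial.

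Taking $g=\bar\eta+t1_E$ in H₂, for a measurable set $E$, and differentiating in $t$ gives

$$E\big(\partial_\eta^l\psi(X,\bar\eta(Z))\mid Z\big)=0,\qquad l\ge1.\tag{3}$$

The polynomial is therefore unbiased for every bounded $g$.

A *tree statistic* is a sum of boundedly many terms

$$n^{-s}\sum_{i_1,\dots,i_s=1}^ng_{i_1\dots i_s}(X_{i_1},\dots,X_{i_s}),$$

with $s$ bounded and with the following property. For some tree $\mathcal T$ on $\{1,\dots,s\}$, the kernels and all their $y$-derivatives are bounded by

$$C\prod_{a}H(x_a)^C\prod_{\{a,b\}\in\mathcal T}\bar K(z_a,z_b),$$

where $C$ depends only on the order of the derivative.

The coordinates of $W$ are tree statistics, their trees being stars. A product of tree statistics is again one: since $\bar K\ge1$, we may join their trees by an edge.

**Lemma 5.1.** *For $F_1,\dots,F_j$ chosen from a fixed finite family of tree statistics, the joint cumulant satisfies*

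$$|\kappa(F_1,\dots,F_j)|\le(Cj)^{Cj}n^{1-j}.$$

*Proof.* Expand by multilinearity, and let $s\le Cj$ be the total number of vertices in the $j$ trees. Identify vertices that carry the same index. This produces a multigraph with $b$ vertices and $s-j$ edges. By independence, the corresponding cumulant vanishes unless the multigraph is connected. In that case its cycle rank is $\gamma=s-j-b+1\ge0$.

Consider the expectation of a product of some of the kernels. Conditioning on the $Z_i$ bounds the powers of $H$ by $(Cj)^{Cj}$. Choose a spanning forest of the corresponding subgraph and bound each remaining edge by $d$. Integrate out the forest one leaf at a time, at a cost $C$ per edge.

The cycle ranks of edge-disjoint subgraphs add up to at most $\gamma$. The moment–cumulant formula therefore bounds the cumulant of the kernels by $(Cj)^{Cj}d^\gamma$. Each pattern of coincidences arises from at most $n^b$ index choices, and

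$$n^{b-s}d^\gamma=n^{1-j}(d/n)^\gamma.\tag{4}$$

There are at most $s^s$ patterns. □

For fixed $j$, (4) shows that the patterns with $\gamma\ge1$ contribute $O(d/n)$ to $n^{j-1}\kappa$. In particular, $ES_2=\Sigma+O(d/n)$.

The lemma also gives $\|F-EF\|_m=O(n^{-1/2})$ for every $m$. Hence a function of tree statistics that is uniformly smooth near their means agrees w.o.p., up to $O(n^{-10})$, with a Taylor polynomial of fixed degree. This polynomial is a tree statistic. We identify $\hat a$ and $\hat b$ with such polynomials.

For a vector $V$ of tree statistics of the same shape as $W$, with $EV_1=0$, let $a(V)$ be the expression for $\hat a$ in (1) with the following substitutions: the derivatives are taken at $EV$, and $\hat k^{rs}$, $\hat k^{rst}$ are replaced by $n\kappa(V^r,V^s)$, $n^2\kappa(V^r,V^s,V^t)$.

**Lemma 5.2.** *$\hat a$ is a tree statistic, and $E\hat a=a(W)+O(d/n)$.*

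*Proof.* Differentiation in $\pi_i$ fixes one vertex of a tree at the index $i$. Let $w_i(X_i)$ and $w_{ij}(X_i,X_j)$ be obtained from $W_i$ and $W_{ij}$ by integrating out the other vertices as distinct observations. The centring within folds makes $Ew_i=0$.

In a second cumulant, $\gamma=0$ means that the two trees share exactly one index. In a third cumulant, either all three share one index, or one tree shares an index with each of the other two. Thus, up to $O(d/n)$,

$$n\kappa(W^r,W^s)=n^{-1}\sum_iEw_i^rw_i^s,$$

$$n^2\kappa(W^r,W^s,W^t)=n^{-1}\sum_iEw_i^rw_i^sw_i^t+n^{-2}\sum_{i\ne j}E\big(w_{ij}^rw_i^sw_j^t+w_{ij}^sw_i^rw_j^t+w_{ij}^tw_i^rw_j^s\big).$$

The statistics $\hat k$ are formed by gluing trees in these same ways, and centring terms produce disjoint trees, which can be joined. So they are tree statistics. The terms with $\gamma=0$ in their expectations give the two right-hand sides, up to a counting error $O(n^{-1})$. Taylor expansion of (1) completes the proof. □

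### 5.2. The Bartlett identities

For a vector $V$ of tree statistics, define the formal power series

$$\Phi_V(\zeta)=n^{-1}\log Ee^{n\zeta\cdot V}=\sum_{j\ge1}\frac{n^{j-1}}{j!}\kappa_j(\zeta\cdot V).$$

Each of its coefficients is bounded, by Lemma 5.1. Define $V^\sharp$ by $n\,\xi(\lambda)\cdot V^\sharp=n\,\xi(\lambda)\cdot W+G(\lambda)$. Thus $V_1^\sharp=S_1$ and $V_2^\sharp=S_2+\hat C$.

**Lemma 5.3.** *The coordinates of $(n/d)(V^\sharp-W)$ are tree statistics, and $\Phi_{V^\sharp}(\xi(\lambda))$ has no terms of degree at most four. In particular,*

$$ES_1=0,\qquad nES_1S_1'=ES_2+E\hat C.\tag{5}$$

*Proof.* Expand $\hat\psi_i$ in powers of $\hat\eta_i$. It becomes a sum of terms $a_\sigma$ indexed by stars $\sigma=(i;j_1,\dots,j_l)$, with a factor of order $n^{-1}\bar K(Z_i,Z_j)$ for each leaf $j$. Draw an arrow from the root to each leaf. Then $\Pi$ is the sum of $\prod\lambda'a_\sigma$ over all sets of stars with distinct roots.

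We claim that $\mathcal M$ is the same sum restricted to sets without a directed cycle. Deleting observations discards the stars having them as leaves. So the coefficient in (2) of a set of stars with root set $I$ is $\sum(-1)^{|I|-r}$, summed over the ordered partitions in which every arrow between roots points to an earlier block.

If there is a cycle, no such partition exists. Otherwise, the last block can be any non-empty subset $J$ of the roots receiving no arrow. Induction on $|I|$ gives the coefficient $\sum_J(-1)^{|J|-1}=1$. This is the classical inclusion–exclusion over sources; compare Stanley (1973).

Now treat the $\lambda'a_\sigma$ as independent variables. Both sums factorize when restricted to two families of stars with disjoint vertex sets. Their logarithms therefore contain only monomials whose stars form a connected multigraph. The coefficient of a monomial depends only on its own stars. It is bounded in terms of the degree, and it is the same in both logarithms unless those stars contain a directed cycle.

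Each monomial in $G$ thus has $b$ vertices and at least $b$ edges. Retain a spanning tree and bound each remaining edge factor by $Cd/n$. The result is $d\,n^{-b}$ times a tree kernel, which proves the first assertion.

Through degree four, $\exp(n\xi(\lambda)\cdot V^\sharp)$ agrees with $\mathcal M(\lambda)$. By (3) and the argument following (2), $E\mathcal M(\lambda)=1$. This proves the second assertion, and its terms of degrees one and two are (5). □

### 5.3. Cumulants of the signed root

Let $\Phi$ be a formal series with $\Phi(0)=0$, and let $\rho$ be a vector of power series centred at $w_0=\nabla\Phi(0)$. Denote by $\Phi^\rho(t)$ the stationary value of

$$(w,\zeta)\mapsto t\cdot\rho(w)-\zeta\cdot w+\Phi(\zeta).$$

The stationary equations, $w=\nabla\Phi(\zeta)$ and $\zeta=t\cdot\nabla\rho(w)$, have a unique formal solution, found by iteration. The terms of degree at most four in $\Phi^\rho$ depend only on those of degree at most four in $\Phi$ and $\rho$.

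**Lemma 5.4.** *If $V$ is a vector of tree statistics and $\rho$ is a polynomial map with bounded degree and coefficients, then each coefficient of $\Phi_{\rho(V)}-(\Phi_V)^\rho$ is $O(n^{-1})$.*

*Proof.* Put $L=t\cdot\rho(V)+\zeta_0\cdot V$. As formal series, define $\Psi(t,\zeta_0)=n^{-1}\log Ee^{nL}$ and $\langle F\rangle=E(Fe^{nL})/Ee^{nL}$. For tree statistics $F_1,F_2$,

$$\langle F_1\rangle=\sum_{j\ge0}\frac{n^j}{j!}\kappa(F_1,L,\dots,L),$$

$$\langle F_1F_2\rangle-\langle F_1\rangle\langle F_2\rangle=\sum_{j\ge0}\frac{n^j}{j!}\kappa(F_1,F_2,L,\dots,L),$$

with $j$ copies of $L$ in each term. By Lemma 5.1, the first series has bounded coefficients and the second has coefficients $O(n^{-1})$. Hence, coefficient by coefficient,

$$\partial_t\Psi=\langle\rho(V)\rangle=\rho(\langle V\rangle)+O(n^{-1})=\rho(\partial_{\zeta_0}\Psi)+O(n^{-1}).$$

The stationary value of $t\cdot\rho(w)+(\zeta_0-\zeta)\cdot w+\Phi_V(\zeta)$ solves this equation without the remainder, and has the same value at $t=0$. Induction on the degree in $t$ proves the lemma. □

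By the implicit function theorem, $\ell$ is analytic near $\{w_1=0,\ w_2>0\}$. It vanishes there together with its gradient. Taylor's formula in $w_1$ gives $\ell(w)=w_1'M(w)w_1$, where $M$ is analytic and symmetric, and $M=w_2^{-1}$ when $w_1=0$. From now on,

$$\rho(w)=M(w)^{1/2}w_1,\qquad\text{so that}\qquad|\rho|^2=\ell.$$

The next lemma is a perturbed form of the result of Mykland (1999) that the Bartlett identities annihilate the leading cumulants of a signed root.

**Lemma 5.5.** *Let $\Phi$ have bounded coefficients. Suppose that $w_0=\nabla\Phi(0)$ has first block zero and second block $\Sigma_0\ge c\,\mathrm{Id}$. Put $D(\lambda)=\Phi(\xi(\lambda))$.*

(i) *If the coefficients of $D$ of degree at most four are $O(\delta)$, so are those of $\Phi^\rho(t)-|t|^2/2$.*

(ii) *If $D$ begins with a homogeneous term $D_j$, $j\ge3$, then $\Phi^\rho(t)=|t|^2/2+D_j(\Sigma_0^{-1/2}t)+O(|t|^{j+1})$.*

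*Proof.* Suppose first that $D=0$, and put $w(\lambda)=\nabla\Phi(\xi(\lambda))$. Differentiating $D=0$ shows that $\lambda$ is the critical point of $\xi(\cdot)\cdot w(\lambda)$. Therefore

$$\ell(w(\lambda))=2\xi(\lambda)\cdot w(\lambda),\qquad\nabla\ell(w(\lambda))=2\xi(\lambda).$$

Set $t=\rho(w(\lambda))=\Sigma_0^{1/2}\lambda+O(|\lambda|^2)$, which is an invertible change of variable. Then $t\cdot\nabla\rho(w(\lambda))=\xi(\lambda)$. So $(w(\lambda),\xi(\lambda))$ is the stationary point, and the stationary value is $|t|^2-|t|^2/2=|t|^2/2$.

In general, put $\Phi_s(\zeta)=\Phi(\zeta)-(1-s)D(\zeta_1)$, where $\zeta_1$ is the first block of $\zeta$. The series $D$ has no linear term, so $w_0$ is unchanged. The first case applies at $s=0$. By stationarity,

$$\partial_s\Phi_s^\rho(t)=D(\zeta_1(t,s)),\qquad\zeta_1(t,s)=\Sigma_0^{-1/2}t+O(|t|^2),$$

and $\zeta_1(t,s)$ has bounded coefficients. Integration over $s\in[0,1]$ gives both assertions. □

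### 5.4. Validity of the Edgeworth expansion

Let $\chi\ge0$ be a smooth function equal to one on $\mathcal J$, with compact support in the neighbourhood of H₃. For a unit vector $e$, put

$$b_e(x)=\chi(y)1_{\mathcal U}(u)\,e'\Sigma^{-1/2}\partial_y\psi(x,\bar\eta(z)),\qquad\mathcal D_e=\sum_ib_e(X_i)\frac\partial{\partial y_i}.$$

The operator $\mathcal D_e$ maps tree statistics to tree statistics, uniformly in $e$. The integration by parts used below is in the spirit of Bally and Caramellino (2016).

**Lemma 5.6.** *Let $R=\sqrt nF$, where $F$ is a $q$-vector of tree statistics. Suppose that $ER=O(n^{-1/2})$, $\operatorname{var}R=\mathrm{Id}+O(d/n)$, and $E\mathcal D_e(e'F)\ge c$ for every unit vector $e$. For a large fixed $m$, the law of $R$ agrees on centred balls, with uniform error $O(n^{-2})$, with the signed measure having Fourier transform*

$$e^{-|t|^2/2}\sum_{l=0}^m\frac1{l!}\Big\{\frac{|t|^2}2+\sum_{j=1}^m\frac{\mathrm i^j\kappa_j(t'R)}{j!}\Big\}^l.\tag{6}$$

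*Proof.* Write $t=\tau e$, and let $\phi$ be the characteristic function of $R$. Fix a small $\alpha\in(0,\epsilon/4)$.

*Frequencies $0\le\tau\le n^\alpha$.* Take an even $N\asymp n^{4\alpha}$, and let $k_N(z)=\sum_{j\le N}\kappa_j(e'R)z^j/j!$. If $\alpha$ is small enough and $|z|\le\sqrt N$, Lemma 5.1 bounds the $j$th term by $n^{1-2j/5}$ for $3\le j\le N$. Hence $|k_N|\le CN$ on this disc.

The Taylor coefficients of $e^{k_N}$ through degree $N$ are $E(e'R)^j/j!$. By Cauchy's estimate, every coefficient of degree $j$ is at most $e^{CN}N^{-j/2}$. Taylor's formula for $\phi$ then gives

$$|\phi(t)-e^{k_N(\mathrm i\tau)}|\le C(e^C\tau/\sqrt N)^N,$$

which is smaller than every power of $n$. Also $k_N(\mathrm i\tau)+\tau^2/2=O(n^{-\epsilon/2}+n^{-1/5})$. Truncating $k_N$ and the exponential shows that $\phi$ differs from (6) by $O(n^{-A})$, for any prescribed $A$, when $m$ is large.

*Frequencies $\tau>n^\alpha$.* Let $f$ be the conditional density in H₃. Put

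$$L=n^{-1/2}\mathcal D_e,\qquad Q=-n^{-1/2}\sum_i\frac{\partial_y(b_ef)}f(X_i),\qquad\Xi=L(e'R)=\mathcal D_e(e'F).$$

Integration by parts gives $E(L\Theta)=E(Q\Theta)$ for smooth $\Theta$, and the summands of $Q$ are centred. All the variables $L^kQ$ and $L^k\Xi$, $k\ge0$, have bounded moments of every order. Moreover, $\Xi\ge c/2$ w.o.p.

If $\Theta$ vanishes on $\{\Xi\le c/4\}$, then

$$E(e^{\mathrm i\tau e'R}\Theta)=(\mathrm i\tau)^{-1}E\big\{e^{\mathrm i\tau e'R}(Q-L)(\Theta/\Xi)\big\}.$$

Start from a smooth cut-off function of $\Xi$ that equals one on $\{\Xi\ge c/2\}$, and iterate. This gives $|\phi(t)|\le C_k(\tau^{-k}+n^{-k})$ for every $k$.

*Inversion.* Convolve both measures with $N(0,n^{-6}\mathrm{Id})$. The two bounds show that the resulting densities differ uniformly by $O(n^{-q-2})$, when $m$ is large. Integrate over balls of radius at most $n$; the mass outside is negligible.

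The added noise has norm at most $n^{-2}$ w.o.p. The measure (6) gives mass $O(n^{-2})$, in total variation, to any shell of that width. Removing the noise therefore costs $O(n^{-2})$. □

### 5.5. Proof of Theorems 2.1 and 2.2

Let $V$ be one of three vectors: $W$; the vector $V^C$ obtained from $W$ by replacing $S_2$ with $S_2+\hat C$; or $V^\sharp$. These correspond to $\Lambda$, $\Lambda^C$ and $\Lambda^\sharp$ respectively.

W.o.p., $|S_1|\le n^{-2/5}$, $V_2\ge(c/2)\mathrm{Id}$, $|V|\le C$ and $\max_i|\hat\psi_i|\le n^{1/12}$. On the ball $|\lambda|\le n^{-1/3}$, the criterion then equals $n\xi(\lambda)\cdot V+O(n^{-4})$. This polynomial is strictly concave there, and is at most $-cn^{1/3}/8$ on the boundary. So the statistic equals $n\ell(V)+O(n^{-4})$. For $\Lambda$, concavity of $\log\Pi$ shows that the maximum over the ball is the global one.

Let $1+\beta$ be the correction factor. We take $\delta=n^{-1}$ for Theorem 2.2, where $\beta$ is a constant, and $\delta=d/n$ otherwise. In each case $\beta/\delta$ is a tree statistic. By Lemma 5.3 and multilinearity, the coefficients of $\Phi_V(\xi(\lambda))$ through degree four are $O(\delta)$.

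Let $F$ be a Taylor polynomial of high degree of $(1+\beta)^{-1/2}\rho(V)$ at $(EV,E\beta)$, and let $R=\sqrt nF$. The corrected statistic $T$ equals $|R|^2+O(n^{-4})$ w.o.p. Hence $\sqrt T=|R|+O(n^{-2})$, which is enough for our purposes.

*Cumulants.* By (5), $EV_1=0$. At such a point, $\rho$ vanishes and only its derivative in $w_1$ is non-zero. Hence $ER=O(n^{-1/2})$ and $\operatorname{var}R=\Omega+O(n^{-1})$, where

$$\Omega=(1+E\beta)^{-1}(EV_2)^{-1/2}(ES_2+E\hat C)(EV_2)^{-1/2}=\mathrm{Id}+O(d/n).$$

The polynomial $F$ differs from the Taylor polynomial of $\rho(V)$ by $\delta$ times a tree statistic. Lemmas 5.4, 5.5(i) and 5.1 therefore give

$$\kappa_3(R)=O(\delta n^{-1/2}),\qquad\kappa_4(R)=O(\delta n^{-1}),\qquad\kappa_j(R)=O(n^{1-j/2})\quad(j\ge5).\tag{7}$$

Next expand $n\ell(V)/(1+\beta)$ about the mean. The quadratic term has expectation exactly $\operatorname{tr}\Omega$. The cubic and quartic terms contribute $a(V)/n+O(\delta/n)$. Central moments of order five or more are $O(n^{-3})$. Thus

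$$E|R|^2=\operatorname{tr}\Omega+a(V)/n+O(\delta/n).\tag{8}$$

*Non-degeneracy.* By the chain rule, $E\mathcal D_e(e'F)=e'\Sigma^{-1/2}E\mathcal D_eS_1+o(1)$. The part of $\mathcal D_eS_1$ that acts through the smoothers is $n^{-1}\sum_i\partial_\eta\psi(X_i,\hat\eta_i)\mathcal D_e\hat\eta_i$. It has mean zero by (3), because $\hat\eta_i$ and $\mathcal D_e\hat\eta_i$ depend on $X_i$ only through $Z_i$. Therefore

$$E\mathcal D_e(e'F)=E\big\{\chi(Y)1_{\mathcal U}(U)(e'\Sigma^{-1/2}\partial_y\psi)^2\big\}+o(1),$$

which is bounded away from zero by H₃. Lemma 5.6 applies.

*The expansion.* Odd terms in (6) integrate to zero over centred balls. The leading even correction is $-\frac12t'(ERR'-\mathrm{Id})t$. By (7), all the other even terms have coefficients $O(\delta/n+\|\Omega-\mathrm{Id}\|^2)$. By rotational invariance, only the trace of $ERR'-\mathrm{Id}$ contributes on a ball. With (8), we obtain

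$$P(T\le x)=F_q(x)-\frac{\operatorname{tr}\Omega-q+a(V)/n}q\,xf_q(x)+O\big(\delta/n+\|\Omega-\mathrm{Id}\|^2\big).\tag{9}$$

For Theorem 2.1(i), take $V=W$ and $\beta=0$. Then (9) gives the expansion, with

$$b_n=q^{-1}\big[\operatorname{tr}\{(ES_2)^{-1}E\hat C\}+a(W)/n\big].$$

Lemmas 5.1–5.3 show that $b_n=O(d/n)$, $E\hat b=b_n+O(d/n^2)$ and $\hat b-b_n=O_P(dn^{-3/2})$.

For (ii), take $V=W$ and $\beta=\hat b$. Then

$$\operatorname{tr}\Omega=\frac{q(1+b_n)-a(W)/n}{1+E\hat b}=q-\frac{a(W)}n+O(d/n^2).$$

The first correction in (9) is thus $O(d/n^2)$. The remainder is $O(d^2/n^2)$ in general. If $q=1$, then $\Omega-1=O(n^{-1})$, and the remainder is $O(d/n^2)$.

For (iii), take $V=V^C$ and $\beta=\hat a/(qn)$. Now $\Omega=(1+E\beta)^{-1}\mathrm{Id}$, and $E\hat a=a(V^C)+O(d/n)$. The total error in (9) is $O(d/n^2)$.

For Theorem 2.2, take $V=V^\sharp$, $a_n=a(V^\sharp)$ and $\beta=a_n/(qn)$. Again $\Omega=(1+\beta)^{-1}\mathrm{Id}$. Since $\delta=n^{-1}$, the total error is $O(n^{-2})$. □

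### 5.6. Proof of Theorem 3.1

Take $\eta_0=0$, and make the polynomial reduction of Section 5.1. Then $W$ is a fixed polynomial in a vector of sample means: those of $k$ and of the coefficients of the powers of $\psi(X,\cdot)$. The cumulants of any fixed polynomial in $W$ are polynomials in $n^{-1}$. Let $\Phi=\lim\Phi_W$ and $D(\lambda)=\Phi(\xi(\lambda))$.

Apply Lemma 5.4 to these sample means. The function $\xi(\lambda)\cdot W$ is linear in all of them except $\hat\eta$, so the others are eliminated by the stationary equations. Through degree four, $D(\lambda)$ is therefore the stationary value in $(\eta,\zeta)$ of

$$\log E\big[\{1+\lambda\psi(X,\eta)\}e^{\zeta'k(X)}\big]-\zeta'\eta.$$

Since $B'(0)=0$, the stationary point has the form $\eta=\lambda v+\lambda^2\eta_2+\cdots$ and $\zeta=\lambda^2\zeta_2+\cdots$. Substitution gives

$$\frac{\lambda^3}2B''[v,v]+\lambda^4\Big\{\frac16B'''[v,v,v]+B''[v,\eta_2]+\zeta_2'(\dot vv-\eta_2)+\frac12\zeta_2'\Gamma\zeta_2\Big\}+O(\lambda^5).$$

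Stationarity in $\eta_2$ gives $\zeta_2=B''v$. Hence $D(\lambda)=D_3\lambda^3+D_4\lambda^4+O(\lambda^5)$.

Let $R$ be $\sqrt n$ times a Taylor polynomial of $\rho(W)$ at $\lim EW$. As in Section 5.5, $\Lambda=R^2+O(n^{-4})$ w.o.p. The first four cumulants of $R$ are

$$c_1n^{-1/2}+O(n^{-3/2}),\quad1+c_2n^{-1}+O(n^{-2}),\quad c_3n^{-1/2}+O(n^{-3/2}),\quad c_4n^{-1}+O(n^{-2}).$$

By Lemmas 5.4 and 5.5(ii), $c_3=6D_3\Sigma^{-3/2}$. If $D_3=0$, then also $c_4=24D_4\Sigma^{-2}$.

Lemma 5.6 applies, because $B'(0)=0$ makes the contribution of the estimator to $E\mathcal D_eS_1$ tend to zero. Let $\mathrm{He}_j$ be the Hermite polynomials and $\varphi$ the normal density. Uniformly in $r\ge0$,

$$P\big(\Lambda\le(1+a/n)r^2\big)=F_1(r^2)-\frac{2\varphi(r)}n\Big\{\frac{c_1^2+c_2-a}2\mathrm{He}_1+\Big(\frac{c_4}{24}+\frac{c_1c_3}6\Big)\mathrm{He}_3+\frac{c_3^2}{72}\mathrm{He}_5\Big\}(r)+O(n^{-2}).$$

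The term of order $n^{-1}$ vanishes identically for some $a$ if and only if $c_3=c_4=0$, that is, if and only if $D_3=D_4=0$. Assertion (i) and sufficiency in (ii) follow at once.

For necessity in (ii), the choice $k=\eta_0+v\,\psi(\cdot,\eta_0)/\Sigma$ realizes any prescribed vector $v$. The vanishing of $D_3$ for all $v$ forces $B''=0$. The vanishing of $D_4$ then forces $B'''=0$. □
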